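\documentclass[journal,twoside]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\one}{\mathbf{1}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}

\begin{document}
\title{A Short Pathwise Convergence Proof for Noise-Robust Distributed Optimization With Row Stochastic Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The R-Xi-row algorithm of Wang, Wang, and Cao minimizes a sum of smooth, strongly convex functions over a directed graph, using row-stochastic weights, when every exchanged variable is noisy. This paper gives a short proof of its almost sure convergence and of its expected convergence rate. After an averaged noise sequence is subtracted from the iterates, the optimality error and the disagreement obey two scalar inequalities on each sample path, and one deterministic lemma about their maximum yields both theorems. The only probabilistic limit theorem needed is Kolmogorov's criterion for the convergence of a random series. The proof dispenses with two summability conditions on the decaying gains, and it improves the expected rate from near-$\cO(k^{-1/3})$ to near-$\cO(k^{-1/2})$.
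\end{abstract}

\section{Introduction}\label{sec:introduction}
\IEEEPARstart{M}{any} learning and control tasks in network systems ask $n$ agents, each holding a private function $f_i:\R^d\to\R$, to compute
\begin{equation}\label{eq:problem}
x^*\in\arg\min_{x\in\R^d}F(x),\qquad F(x):=\frac1n\sum_{i=1}^n f_i(x),
\end{equation}
by communicating with their neighbors. Distributed gradient descent \cite{nedic} does this with doubly stochastic weights. On a directed graph, row-stochastic weights are easier to arrange, but they count the agents unequally. The methods of \cite{mai,xi} restore the balance by estimating the left Perron eigenvector and rescaling the local gradients.

Noisy links call for further changes. Reisizadeh, Touri, and Mohajer \cite{reisizadeh} damp the received information with a decaying gain and obtain an $\cO(k^{-1/2})$ rate when the gradients stay bounded along the trajectory. For gradient tracking with both row- and column-stochastic weights, Pu \cite{pu} prevents the noise from accumulating, Wang and Ba\c{s}ar \cite{wangbasar} prove exact almost sure convergence, and Zhao, Song, and Liu \cite{zhao} reach a near-$\cO(k^{-1})$ rate by variance reduction. The R-Xi-row algorithm of Wang, Wang, and Cao \cite{wwc} needs row-stochastic weights only, and it tolerates noise in the eigenvector estimate as well. Its almost sure convergence is \cite[Theorem~1]{wwc}, and its expected rate is \cite[Theorem~2]{wwc}.

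The proof in \cite{wwc}, the only one known to us, derives a $3\times3$ system of conditional inequalities for the optimality gap and two squared errors. It passes this system to a convergence theorem for vector-valued random sequences from \cite{wangbasar}, and it constructs a separate Lyapunov sequence for the rate. The eigenvector estimate is treated with matrix-product lemmas from \cite{reisizadeh}. In this paper, we prove both theorems without these tools. The contributions are the following.

1) We reduce the analysis to two pathwise inequalities for unsquared errors, and solve them with one deterministic lemma. Applied to a sample path, the lemma gives almost sure convergence. Applied to $L^2$ norms, it gives the rate. No conditional expectation is taken.

2) We prove almost sure convergence under a subset of the hypotheses of \cite[Theorem~1]{wwc}. The gradient-scaling error and the ratio of the two step sizes need only tend to zero, so the two summability conditions imposed on them in \cite{wwc} disappear.

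3) For every choice of polynomial gains allowed in \cite[Theorem~2]{wwc}, we obtain a rate at least as fast. The supremum of the guaranteed rate exponent rises from $\frac13$ to $\frac12$.

The devices that we combine are known. Subtracting an averaged noise sequence appears in Tsitsiklis's analysis of Q-learning \cite{tsitsiklis} and in the work of Bravo and Cominetti \cite{bravo}. Closest in method is Chandak, who uses it to obtain mean-square bounds for two-timescale iterations \cite{chandak1} and an elementary analysis of contractions in arbitrary norms \cite{chandak2}. Measuring two coupled systems by a weighted maximum is the small-gain construction of Jiang, Mareels, and Wang \cite{jiang}. Our treatment of the eigenvector estimate keeps the decomposition used in \cite{wwc}.

Section~\ref{sec:problem} states the problem, and Section~\ref{sec:algorithm} recalls the algorithm and its known guarantees. Section~\ref{sec:convergence} contains the convergence analysis, with two computations placed in the appendices. Section~\ref{sec:conclusion} concludes.

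\textit{Notation:} Points of $\R^d$ and gradients are written as rows, and $\one$ is the column of $n$ ones. The symbol $\|\cdot\|$ is the Euclidean norm for vectors and the Frobenius norm for matrices, and $\|\xi\|_{L^2}:=(\E\|\xi\|^2)^{1/2}$. The letter $C$ stands for a positive deterministic constant that does not depend on $k$ and may change from line to line. ``For large $k$'' means for all $k$ beyond a \emph{deterministic} index.

\section{Problem Statement}\label{sec:problem}
Agent $i$ gives the weight $W_{ij}$ to the information that it receives from agent $j$. The assumptions on the network and the objectives are those of \cite{wwc}.

\begin{assumption}[Network]\label{ass:network}
The matrix $W=[W_{ij}]\in\R^{n\times n}$ is row stochastic and primitive.
\end{assumption}

By the Perron--Frobenius theorem \cite[Ch.~8]{horn}, there is a positive vector $\br$ with $\br^\top W=\br^\top$ and $\br^\top\one=1$, and $W^j$ converges geometrically to $J:=\one\br^\top$.

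\begin{assumption}[Objectives]\label{ass:problem}
There are $\mu,L>0$ such that every $f_i$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient.
\end{assumption}

Then $F$ has the same two properties, and \eqref{eq:problem} has a unique solution $x^*$. The goal is for every agent to find $x^*$, although each weighted average that it receives is corrupted by additive noise.

\section{The R-Xi-row Algorithm}\label{sec:algorithm}
Agent $i$ holds the $i$th rows $x_{i,k}$ and $z_{i,k}$ of two matrices $X_k,Z_k\in\R^{n\times d}$, and the $i$th row of $Y_k\in\R^{n\times n}$. Starting from $Y_0=I$ and arbitrary fixed $X_0,Z_0$, R-Xi-row \cite{wwc} performs
\begin{subequations}\label{eq:alg}
\begin{align}
Y_{k+1}&=(1-\lambda_k)Y_k+\lambda_k(WY_k+E_k^y)+\gamma_kI,\label{eq:y}\\
Z_{k+1}&=(1-\beta_k)Z_k+\beta_k(WZ_k+E_k^z)+\alpha_kG_k,\label{eq:z}\\
X_{k+1}&=(1-\beta_k)X_k+\beta_k(WX_k+E_k^x)\nonumber\\
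&\qquad-(Z_{k+1}-Z_k).\label{eq:x}
\end{align}
\end{subequations}
Here $E_k^x,E_k^y,E_k^z$ are the information-sharing noise, and the gains $\alpha_k>0$, $\gamma_k\ge0$, and $\beta_k,\lambda_k\in(0,1]$ are deterministic. The $i$th row of $G_k$ is $\kappa_{i,k}\nabla f_i(x_{i,k})$. Given a threshold $\varepsilon_\kappa>0$ and $\kappa_{i,-1}=0$, the scaling gain is
\begin{equation}\label{eq:kappa}
\kappa_{i,k}=
\begin{cases}
\dfrac{\sum_{j=1}^n[Y_{k+1}]_{ij}}{n[Y_{k+1}]_{ii}},&\text{if }[Y_{k+1}]_{ii}>\varepsilon_\kappa,\\[3mm]
\kappa_{i,k-1},&\text{otherwise.}
\end{cases}
\end{equation}

\begin{assumption}[Noise]\label{ass:noise}
The rows of $E_k^x,E_k^y,E_k^z$, $k\ge0$, are mutually independent, with mean zero and uniformly bounded second moments. The rows of $E_k^y$ have norm at most a constant $\tilde\sigma_y$ almost surely (a.s.).
\end{assumption}

We discard the null set on which the last bound fails for some $k$. To state the conditions on the gains, put
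\[
\Lambda_k:=\sum_{l=0}^k\lambda_l,\qquad
\Gamma_k:=\sum_{l=0}^k\gamma_l,\qquad
R_k:=\max_{0\le l\le k}\frac{\gamma_l}{\lambda_l}.
\]

\begin{assumption}[Gains]\label{ass:gain}
The gains satisfy $\Gamma_k\to\infty$, $\Lambda_k/\Gamma_k\to0$, $R_k/\Gamma_k\to0$, $\alpha_k/\beta_k\to0$, and $\sum_k\alpha_k=\infty$.
\end{assumption}

In particular, $\alpha_k\to0$, and $\alpha_k\le\beta_k\le1$ for large $k$.

\begin{remark}[The known guarantees]\label{rem:known}
Theorem~1 of \cite{wwc} proves the limits \eqref{eq:limits} below under Assumptions~\ref{ass:network}--\ref{ass:gain}, the condition $\sum_k\beta_k^2<\infty$, and the following further hypotheses: $\lambda_k$ is nonincreasing, $\sum_k\lambda_k=\sum_k\beta_k=\infty$, and
\begin{equation}\label{eq:extra}
\sum_k\frac{\alpha_k^2}{\beta_k}<\infty,\qquad
\sum_k\alpha_k\Big(\frac{1+R_k}{\Gamma_k}\Big)^2<\infty.
\end{equation}
Theorem~2 of \cite{wwc} concerns the polynomial gains
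\begin{equation}\label{eq:poly}
\begin{aligned}
\lambda_k&=c_\lambda(k+1)^{-p},&\gamma_k&=c_\gamma(k+1)^{-q},\\
\alpha_k&=c_\alpha(k+1)^{-a},&\beta_k&=c_\beta(k+1)^{-b},
\end{aligned}
\end{equation}
where $c_\lambda,c_\beta\in(0,1]$ and $c_\gamma,c_\alpha>0$. It assumes $0<q<p<1$, $\frac12<b<a<1$, $a>2p-1$, and $2a-b>1$, and it proves \eqref{eq:rate} below with the exponent $\min\{2(1-p),\,a-b,\,2b-a\}$ in place of $m$. The disagreement is measured there in a different, equivalent norm.
\end{remark}

\section{Convergence Analysis}\label{sec:convergence}
\subsection{Proof Sketch and Notations}
We treat $X_k$ and $Z_k$ as one variable and remove the noise from its recursion. Lemma~\ref{lem:norm} supplies a seminorm that contracts under mixing, and Lemma~\ref{lem:compare} solves a pair of scalar inequalities. Lemma~\ref{lem:kappa} bounds the scaling error, and Lemma~\ref{lem:step} shows that the algorithm satisfies the pair of inequalities. Each theorem then reduces to estimating one perturbation sequence $\eta_k$, which does not involve $X_k$ or $Z_k$.

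Define
\[
V_k:=\begin{bmatrix}X_k\\Z_k\end{bmatrix},\quad
P:=\begin{bmatrix}W&I-W\\0&W\end{bmatrix},\quad
H_k:=\begin{bmatrix}-G_k\\G_k\end{bmatrix},
\]
and $P_k:=(1-\beta_k)I+\beta_kP$. Substituting \eqref{eq:z} into \eqref{eq:x} gives
\[
V_{k+1}=P_kV_k+\alpha_kH_k+\beta_k\Xi_k,\qquad
\Xi_k:=\begin{bmatrix}E_k^x-E_k^z\\E_k^z\end{bmatrix}.
\]
The averaged noise is defined by $N_0=0$ and
\begin{equation}\label{eq:N}
N_{k+1}=(1-\alpha_k)N_k+\beta_k\Xi_k.
\end{equation}
In the recursion for $U_k:=V_k-N_k$, the term $\Xi_k$ cancels:
\begin{equation}\label{eq:U}
U_{k+1}=P_kU_k+\alpha_k(H_k+N_k)+\beta_k(P-I)N_k.
\end{equation}
Finally, set $\tilde x_k:=\br^\top X_k$, $\tilde z_k:=\br^\top Z_k$, and
\begin{align*}
\delta_k&:=\max_i|nr_i\kappa_{i,k}-1|,\\
\Delta_k&:=\|X_k-\one x^*\|+\|Z_k-\one\tilde z_k\|.
\end{align*}
These are the scaling error and the total error, respectively.

\subsection{Supporting Lemmas}
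The first lemma is the usual construction of an adapted norm. Since
\[
P^j=\begin{bmatrix}W^j&j(W^{j-1}-W^j)\\0&W^j\end{bmatrix},\qquad j\ge1,
\]
the powers of $P$ converge geometrically to $P^\infty:=\operatorname{diag}(J,J)$. Write also $W^\infty:=J$. For $Q\in\{W,P\}$, we may therefore define the seminorm
\[
|U|_Q:=\sum_{j=0}^\infty\|(Q^j-Q^\infty)U\|.
\]

\begin{lemma}\label{lem:norm}
Under Assumption~\ref{ass:network}, there is $\rho\in(0,1]$ such that, for $Q\in\{W,P\}$, all $\theta\in[0,1]$, and all $U$,
\begin{gather}
\rho|U|_Q\le\|U-Q^\infty U\|\le|U|_Q,\label{eq:equiv}\\
|(1-\theta)U+\theta QU|_Q\le(1-\rho\theta)|U|_Q.\label{eq:contract}
\end{gather}
\end{lemma}

\begin{proof}
The middle expression in \eqref{eq:equiv} is the term $j=0$ of the series. Since $(Q^j-Q^\infty)U=(Q^j-Q^\infty)(U-Q^\infty U)$, the left inequality holds whenever $\rho\sum_j\|Q^j-Q^\infty\|\le1$. Shifting the series gives $|QU|_Q=|U|_Q-\|U-Q^\infty U\|\le(1-\rho)|U|_Q$, and \eqref{eq:contract} follows from the triangle inequality.
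\end{proof}

The second lemma carries the whole convergence argument.

\begin{lemma}\label{lem:compare}
Let $\alpha_k,\beta_k$ be as in Assumption~\ref{ass:gain}, and fix $c\in(0,1]$ and $B>0$. Suppose that nonnegative real sequences $\phi_k,\psi_k,\eta_k$ satisfy, for large $k$,
\begin{subequations}\label{eq:pair}
\begin{align}
\phi_{k+1}&\le(1-c\alpha_k)\phi_k+B\alpha_k(\psi_k+\eta_k),\label{eq:slow}\\
\psi_{k+1}&\le(1-c\beta_k)\psi_k+B\alpha_k\phi_k+B\beta_k\eta_k.\label{eq:fast}
\end{align}
\end{subequations}
\par a) If $\eta_k\to0$, then $\phi_k+\psi_k\to0$.
\par b) If $k\alpha_k\to\infty$ and $\eta_k=\cO(k^{-\nu})$ with $\nu>0$, then $\phi_k+\psi_k=\cO(k^{-\nu})$.
\end{lemma}

\begin{proof}
Let $K:=\max\{1,4B/c\}$, $s_k:=\max\{\phi_k,K\psi_k\}$, and $h_k:=\max\{s_k,K^2\eta_k\}$. Insert $\phi_k\le h_k$, $\psi_k\le h_k/K$, and $\eta_k\le h_k/K^2$ into \eqref{eq:pair}. For large $k$, this gives
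\begin{align*}
\phi_{k+1}&\le(1-\tfrac c2\alpha_k)h_k,\\
K\psi_{k+1}&\le(1-\tfrac{3c}4\beta_k+KB\alpha_k)h_k.
\end{align*}
As $\alpha_k/\beta_k\to0$, the second factor is eventually smaller than the first. Hence, for large $k$,
\begin{equation}\label{eq:key}
s_{k+1}\le(1-\tfrac c2\alpha_k)\max\{s_k,K^2\eta_k\}.
\end{equation}

a) For large $T$ and $k\ge T$, induction on \eqref{eq:key} yields
\[
s_k\le\max\Big\{s_T\prod_{l=T}^{k-1}(1-\tfrac c2\alpha_l),\ K^2\sup_{l\ge T}\eta_l\Big\}.
\]
The product tends to zero because $\sum_l\alpha_l=\infty$. Let $k\to\infty$ and then $T\to\infty$.

b) Choose $T\ge1$ so that \eqref{eq:key} and $\frac c2\alpha_k\ge\nu/k$ hold for $k\ge T$. Choose $M$ with $s_T\le MT^{-\nu}$ and $K^2\eta_k\le Mk^{-\nu}$ for $k\ge T$. If $k\ge T$ and $s_k\le Mk^{-\nu}$, then
\[
s_{k+1}\le(1-\nu/k)Mk^{-\nu}\le M(k+1)^{-\nu},
\]
since $1-\nu/k\le(1+1/k)^{-\nu}$. The claim follows by induction.
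\end{proof}

When $\psi_k\equiv0$, inequality \eqref{eq:fast} is automatic, and Lemma~\ref{lem:compare} becomes a classical statement about one recursion (cf.\ \cite{chung}). We call this its \emph{scalar case}.

\subsection{Almost Sure Convergence}
We first bound the scaling error. Let $S_k:=\sum_{l=0}^k\lambda_lE_l^y$.

\begin{lemma}\label{lem:kappa}
Under Assumptions~\ref{ass:network}, \ref{ass:noise}, and \ref{ass:gain}, we have $\delta_k\le C$ for all $k$, and
\begin{equation}\label{eq:delta}
\delta_k\le C\,\frac{1+R_k+\|S_k\|}{\Gamma_k}
\end{equation}
for large $k$. Since $\|S_k\|\le C\Lambda_k$, it follows that $\delta_k\to0$ uniformly over sample paths.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:kappa}.
\end{proof}

\begin{remark}[The accumulated eigenvector noise]
The bound on $\delta_k$ in the proof of \cite[Theorem~1]{wwc} omits $\|S_k\|$, but this term is needed in general. Take $n=2$, $W=\frac12\one\one^\top$, independent random signs as the entries of $E_k^y$, and $p=\frac15$, $q=\frac1{10}$ in \eqref{eq:poly}. By the central limit theorem, $S_k$ contributes a term of order $k^{3/10}$ to the numerator in \eqref{eq:ratio}, while the other terms are $\cO(1+R_k)=\cO(k^{1/10})$. The proofs below show that both theorems of \cite{wwc} nevertheless hold as stated.
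\end{remark}

From now on, let $u_k:=[\,\br^\top\ \ 0\,]\,U_k\in\R^d$ and
\begin{gather*}
\phi_k:=\|u_k-x^*\|,\qquad\psi_k:=|U_k|_P,\\
\eta_k:=\|N_k\|+\delta_k+\alpha_k/\beta_k.
\end{gather*}

\begin{lemma}\label{lem:step}
Under Assumptions~\ref{ass:network}--\ref{ass:gain}, there are deterministic $c\in(0,1]$ and $B>0$ such that these sequences satisfy \eqref{eq:pair} for large $k$ on every sample path. Moreover,
\begin{equation}\label{eq:total}
\Delta_k\le C(\phi_k+\psi_k+\eta_k).
\end{equation}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:step}.
\end{proof}

\begin{theorem}[Almost sure convergence]\label{thm:as}
Suppose that Assumptions~\ref{ass:network}--\ref{ass:gain} hold and $\sum_k\beta_k^2<\infty$. Then, almost surely, every agent $i$ satisfies $x_{i,k}\to x^*$ and
\begin{equation}\label{eq:limits}
\begin{gathered}
\|x_{i,k}-\tilde x_k\|\to0,\qquad\|z_{i,k}-\tilde z_k\|\to0,\\
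F(x_{i,k})\to F(x^*).
\end{gathered}
\end{equation}
\end{theorem}

\begin{proof}
Kolmogorov's criterion \cite[Sec.~2.5]{durrett} states that a series of independent, zero-mean real random variables with summable variances converges a.s. Applied entrywise, it shows that the tails $\tau_k:=\sum_{l\ge k}\beta_l\Xi_l$ exist and tend to zero a.s. Fix such a sample path. By \eqref{eq:N},
\[
N_{k+1}+\tau_{k+1}=(1-\alpha_k)(N_k+\tau_k)+\alpha_k\tau_k.
\]
The scalar case of Lemma~\ref{lem:compare}a) gives $\|N_k+\tau_k\|\to0$, so $N_k\to0$. With Lemma~\ref{lem:kappa} and $\alpha_k/\beta_k\to0$, this shows that $\eta_k\to0$. Lemmas~\ref{lem:step} and~\ref{lem:compare}a) now give $\Delta_k\to0$. Thus $z_{i,k}-\tilde z_k\to0$ and $x_{i,k}\to x^*$ for all $i$. Hence $\tilde x_k\to x^*$, and \eqref{eq:limits} follows because $F$ is continuous.
\end{proof}

\begin{remark}[Admissible gains]
Theorem~\ref{thm:as} uses none of the further hypotheses in Remark~\ref{rem:known}. For the gains \eqref{eq:poly}, it applies whenever $0<q<p<1$ and $\frac12<b<a\le1$, so the two pairs of gains can be tuned independently. For example, $(a,b,p,q)=(0.7,0.6,0.9,0.8)$ is covered, although both series in \eqref{eq:extra} diverge. The reason is that \eqref{eq:key} never adds up the perturbations. An almost-supermartingale argument does add them up, which is also why the general two-timescale theorem of \cite{vidyasagar} assumes that the step-weighted biases are summable.
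\end{remark}

\subsection{Expected Convergence Rate}
The coefficients in \eqref{eq:pair} are deterministic, so the same inequalities also control $L^2$ norms.

\begin{theorem}[Expected convergence rate]\label{thm:rate}
Suppose that Assumptions~\ref{ass:network}--\ref{ass:noise} hold and that the gains are given by \eqref{eq:poly} with $0<q<p<1$ and $\frac a2<b<a<1$. Let
\[
m:=\min\{2(1-p),\ 2(a-b),\ 2b-a\}.
\]
Then $\E[\Delta_k^2]=\cO(k^{-m})$. In particular,
\begin{multline}\label{eq:rate}
\E\big[F(\tilde x_k)-F(x^*)\big]+\E\|X_k-\one\tilde x_k\|^2\\
+\E\|Z_k-\one\tilde z_k\|^2=\cO(k^{-m}).
\end{multline}
\end{theorem}

\begin{proof}
The sequences $\Gamma_k$, $\Lambda_k$, and $R_k$ have exact orders $k^{1-q}$, $k^{1-p}$, and $k^{p-q}$. Thus Assumption~\ref{ass:gain} holds, and $k\alpha_k\to\infty$. Also $0<m\le a/2<1$, since $2(a-b)+(2b-a)=a$.

We claim that $\E[\eta_k^2]=\cO(k^{-m})$, and check the three terms of $\eta_k$. First, $\Xi_k$ has mean zero and is independent of $N_k$, so for large $k$,
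\begin{align*}
\E\|N_{k+1}\|^2&\le(1-\alpha_k)^2\E\|N_k\|^2+C\beta_k^2\\
&\le(1-\alpha_k)\E\|N_k\|^2+C\alpha_kk^{-(2b-a)}.
\end{align*}
The scalar case of Lemma~\ref{lem:compare}b) gives $\E\|N_k\|^2=\cO(k^{-(2b-a)})$. Second, the exponent $1-2q-m$ exceeds both $-2p$ and $-1$, because $q<p$, $m<1$, and $m\le2-2p$. By independence,
\[
\E\|S_k\|^2\le C\sum_{l=1}^{k+1}l^{-2p}\le C\sum_{l=1}^{k+1}l^{1-2q-m}=\cO(\Gamma_k^2k^{-m}).
\]
As $(1+R_k)/\Gamma_k=\cO(k^{-(1-p)})$, \eqref{eq:delta} yields $\E[\delta_k^2]=\cO(k^{-m})$. Third, $(\alpha_k/\beta_k)^2=\cO(k^{-2(a-b)})$. This proves the claim.

The scaling gains are bounded by Lemma~\ref{lem:kappa} and the gradients grow at most linearly, so every iterate is square integrable by induction. By Lemma~\ref{lem:step} and Minkowski's inequality, the numbers $\|\phi_k\|_{L^2}$, $\|\psi_k\|_{L^2}$, and $\|\eta_k\|_{L^2}$ satisfy \eqref{eq:pair} for large $k$. Lemma~\ref{lem:compare}b) with $\nu=m/2$ and \eqref{eq:total} give $\|\Delta_k\|_{L^2}=\cO(k^{-m/2})$.

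Finally, $F(\tilde x_k)-F(x^*)\le\frac L2\|\tilde x_k-x^*\|^2\le C\Delta_k^2$ and $X_k-\one\tilde x_k=(I-J)(X_k-\one x^*)$, which proves \eqref{eq:rate}.
\end{proof}

The exponents allowed in Remark~\ref{rem:known} satisfy $\frac a2<\frac12<b$, and $2(a-b)>a-b$. Hence Theorem~\ref{thm:rate} contains \cite[Theorem~2]{wwc}.

\begin{corollary}[Near-$\cO(k^{-1/2})$ expected convergence rate]
For every $\epsilon\in(0,\frac1{10})$, there are gains satisfying all the exponent conditions of Remark~\ref{rem:known} for which \eqref{eq:rate} holds with $m=\frac12-\epsilon$.
\end{corollary}

\begin{proof}
Take $a=1-2\epsilon$, $b=\frac34a$, $p=\frac34$, and $q=\frac12$. Since $a>\frac45$, we have $b>\frac12$, $a>2p-1$, and $2a-b=\frac54a>1$. Theorem~\ref{thm:rate} gives $m=a/2$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
We derived the almost sure convergence and the expected rate of R-Xi-row from one pair of pathwise inequalities. The noise, the scaling error, and the ratio of the step sizes enter only through the sequence $\eta_k$. The total error vanishes when $\eta_k$ does, and under polynomial gains it inherits the mean-square bound on $\eta_k$. This removes two summability conditions and gives a near-$\cO(k^{-1/2})$ rate for the unchanged algorithm. We do not claim that this rate is optimal.

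\appendices

\section{Proof of Lemma~\ref{lem:kappa}}\label{app:kappa}
\begin{proof}
Apply \eqref{eq:contract} to \eqref{eq:y}. Since $E_k^y$ is bounded and $\gamma_k\le\lambda_kR_k$, there is a deterministic $M\ge|Y_0|_W$ with
\[
|Y_{k+1}|_W\le(1-\rho\lambda_k)|Y_k|_W+\rho\lambda_kM(1+R_k)
\]
for all $k$. The right-hand side is a convex combination and $R_k$ is nondecreasing, so $|Y_{k+1}|_W\le M(1+R_k)$ by induction. Multiplying \eqref{eq:y} by $J$ and summing gives $JY_{k+1}=J(I+S_k)+\Gamma_kJ$. Therefore
\[
D_k:=Y_{k+1}-\Gamma_kJ=(I-J)Y_{k+1}+J(I+S_k)
\]
satisfies $\|D_k\|\le C(1+R_k+\|S_k\|)$ by \eqref{eq:equiv}.

As $\|S_k\|\le C\Lambda_k$, Assumption~\ref{ass:gain} shows that $D_k/\Gamma_k\to0$ uniformly over sample paths. So for large $k$ we have $[Y_{k+1}]_{ii}\ge r_i\Gamma_k/2>\varepsilon_\kappa$ for all $i$, and \eqref{eq:kappa} gives
\begin{equation}\label{eq:ratio}
nr_i\kappa_{i,k}-1=\frac{r_i\sum_j[D_k]_{ij}-[D_k]_{ii}}{[Y_{k+1}]_{ii}}.
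\end{equation}
This proves \eqref{eq:delta}, and with it $\delta_k\le C$ for large $k$. At the finitely many earlier indices, $Y_{k+1}$ is bounded by a deterministic constant and every denominator used in \eqref{eq:kappa} exceeds $n\varepsilon_\kappa$. Hence $\delta_k\le C$ there too.
\end{proof}

\section{Proof of Lemma~\ref{lem:step}}\label{app:step}
\begin{proof}
Let $N_k^x$ and $N_k^z$ be the upper and lower blocks of $N_k$.

\textbf{Step 1:} Bounds on the iterates and gradients.

The two blocks of $U_k-P^\infty U_k$ are $X_k-N_k^x-\one u_k$ and $(I-J)(Z_k-N_k^z)$. By \eqref{eq:equiv} and $\|N_k\|\le\eta_k$,
\begin{equation}\label{eq:spread}
\|X_k-\one u_k\|+\|Z_k-\one\tilde z_k\|\le C(\psi_k+\eta_k),
\end{equation}
which implies \eqref{eq:total}. We have $\|\nabla f_i(x_{i,k})\|\le\|\nabla f_i(x^*)\|+L\Delta_k$, and $|\kappa_{i,k}|\le C$ by Lemma~\ref{lem:kappa}. Hence
\begin{equation}\label{eq:grad}
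\|H_k\|+\max_i\|\nabla f_i(x_{i,k})\|\le C(1+\phi_k+\psi_k+\eta_k).
\end{equation}

\textbf{Step 2:} Recursion of $\phi_k$.

Since $[\,\br^\top\ \ 0\,]P=[\,\br^\top\ \ 0\,]$, multiplying \eqref{eq:U} by this row gives
\[
u_{k+1}=u_k-\alpha_k\br^\top G_k+\alpha_k\br^\top N_k^x.
\]
This is a perturbed gradient step for $F$. Indeed, $\br^\top G_k=\frac1n\sum_i(nr_i\kappa_{i,k})\nabla f_i(x_{i,k})$, so
\begin{align*}
&\|\br^\top G_k-\nabla F(u_k)\|\\
&\qquad\le\delta_k\max_i\|\nabla f_i(x_{i,k})\|+L\|X_k-\one u_k\|\\
&\qquad\le C(\delta_k\phi_k+\psi_k+\eta_k),
\end{align*}
where we used \eqref{eq:spread}, \eqref{eq:grad}, $\delta_k\le\eta_k$, and $\delta_k\le C$. For the exact step, strong convexity and smoothness give
\begin{align*}
\|u_k-\alpha_k\nabla F(u_k)-x^*\|^2&\le(1-2\mu\alpha_k+L^2\alpha_k^2)\phi_k^2\\
&\le(1-\tfrac\mu2\alpha_k)^2\phi_k^2
\end{align*}
once $\alpha_k\le\mu/L^2$. Thus, for large $k$,
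\[
\phi_{k+1}\le(1-\tfrac\mu2\alpha_k+C\delta_k\alpha_k)\phi_k+C\alpha_k(\psi_k+\eta_k).
\]
By the uniform convergence in Lemma~\ref{lem:kappa}, $C\delta_k\le\mu/4$ for large $k$. This proves \eqref{eq:slow} for any $c\le\mu/4$.

\textbf{Step 3:} Recursion of $\psi_k$.

Apply $|\cdot|_P$ to \eqref{eq:U}. By \eqref{eq:contract} and \eqref{eq:grad},
\[
\psi_{k+1}\le(1-\rho\beta_k)\psi_k+C\alpha_k(1+\phi_k+\psi_k+\eta_k)+C\beta_k\eta_k.
\]
The definition of $\eta_k$ gives $\alpha_k\le\beta_k\eta_k$. For large $k$ we also have $\alpha_k\le\beta_k$ and $C\alpha_k\le\rho\beta_k/2$. This proves \eqref{eq:fast} for any $c\le\rho/2$. Taking $c=\min\{\mu/4,\rho/2\}$ and $B$ large enough completes the proof.
\end{proof}

\end{document}
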